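# On the Optimality of Entropy Bounds for Goodness-of-Fit Testing in Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theory of kernel-embedding based tests rests on the spectrum of a kernel. We study what can be achieved in an arbitrary convex model, on an arbitrary domain, when only its metric entropy $H$ is known. For bounded likelihood ratios, we show that the detection boundary in $\chi^2$ divergence is at most of the order
$$\inf_{\delta\ge n^{-1/2}}\Big\{\delta^2+\delta\sqrt{H(\delta)/n}\Big\},$$
and that this bound cannot be improved for any $H$ or $n$. Consequently, every convex model that can be estimated at rate $n^{-\tau}$, with $1/2<\tau<1$, can be tested at the faster rate $n^{-(3\tau-1)/(2\tau)}$, and this exponent is sharp. Explicit tests are obtained by moderating the integral probability metric of a general normed space. We determine how their rate depends on the smoothness of the norm, and the exact order of the price of adapting over interpolation spaces.

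## 1 Introduction

Many nonparametric tests compare two distributions through the largest difference of expectations over a class of functions. When the class is the unit ball of a reproducing kernel Hilbert space (RKHS), this is the maximum mean discrepancy (MMD) of Gretton et al. (2012). Balasubramanian, Li and Yuan (2021) showed that the MMD test is suboptimal in $\chi^2$ divergence. They also showed that it becomes optimal when the ball is *moderated* by an $L_2$ term, a device related to that of Harchaoui et al. (2007). Hagrass et al. (2024) and Hagrass and Sriperumbudur (2026) have since treated general spectral regularizers. In this theory the alternatives form an ellipsoid, and the rates are read off its axes.

Many models of interest are convex without being ellipsoids. Examples are mixture models, shape-constrained families and the variation balls of neural networks. They have no spectrum, and often all that is known about their size is their metric entropy. We ask what this information implies for testing, and whether moderation still works.

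For estimation, the first question has a classical answer. The minimax rate is governed by entropy (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). Testing rates have instead been found family by family: for $\ell_p$ and Besov bodies (Ingster, 1993; Lepski and Spokoiny, 1999; Baraud, 2002), for cones (Wei et al., 2019), and for quadratically convex orthosymmetric sets (Neykov, 2023). Jia and Polyanskiy (2025) name an entropy theory of testing as a long-term goal. They prove a lower bound for orthosymmetric convex sets, which is matched under quadratic convexity but not in general. Zheng and Wang (2027) characterize Gaussian detection for an arbitrary set through an optimization over all priors, which then has to be solved for the model at hand. The entropy upper bounds that we know of come from plugging in an estimator or projecting on a subspace. Both can lose a power of $n$.

To describe our results, let $X_1,\dots,X_n$ be a sample from $P$, and consider testing $P=P_0$ against
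$$P\in\mathcal P,\qquad \chi^2(P,P_0)\ge\Delta. \tag{1}$$
Here $\mathcal P$ is convex and has bounded likelihood ratios, whose entropy in $L_2(P_0)$ is $H(\delta)$. Our main result is that the detection boundary is at most of the order
$$\inf_{\delta\ge n^{-1/2}}\Big\{\delta^2+\delta\sqrt{H(\delta)/n}\Big\}. \tag{2}$$
No symmetry, basis or regularity of $H$ is assumed, and no logarithm is lost. Moreover, (2) is the exact order of the worst case among convex models obeying any prescribed entropy bound. It is thus the counterpart for testing of the estimation bound $\inf_\delta\{\delta^2+H(\delta)/n\}$.

When $H(\delta)\asymp\delta^{-1/s}$, the bound changes form at $s=1/2$. For $s\le1/2$ it equals the estimation rate $n^{-2s/(2s+1)}$. For $s>1/2$ it equals
$$n^{-(4s-1)/(4s)}.$$
In this range, testing is polynomially easier than estimation in every convex model.

Tests based on one kernel cannot attain this rate in general, but moderation can. We moderate the unit ball of an arbitrary normed space with entropy exponent $s>1/2$. If the norm is smooth of order $p\in[1,2]$, the resulting test has detection boundary at most of the order
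$$n^{-\frac{4s_p}{4s_p+\theta+1}},\qquad s_p=s+\frac14-\frac1{2p},$$
over the interpolation class of index $\theta\ge0$. Every norm qualifies with $p=1$, and $p=2$ gives the rate of Balasubramanian, Li and Yuan. The index $s_p$ is familiar from the coordinatewise analysis of Besov bodies cited above. Our result shows that it requires only entropy and smoothness of the norm.

Section 2 presents the entropy bound and its converse. Section 3 constructs the moderated tests, and Section 4 treats adaptation to $\theta$. Section 5 gives a version that needs only one convex program. The proofs are in Section 6, and auxiliary lemmas are proved in the Appendix.

## 2 Detection boundary of a convex model

### 2.1 Background and notation

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_0)$. Put $u_P=dP/dP_0-1$, so that $\chi^2(P,P_0)=\|u_P\|^2$. Throughout, $L\ge2$ is a known constant, and a *model* is a set $\mathcal P$ of distributions with
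$$dP/dP_0\le L. \tag{3}$$
The entropy of a subset of $L_2(P_0)$ at scale $\delta$ is the logarithm of the least number of closed balls of radius $\delta$ that cover it. We write $H(\delta)$ for the entropy of $\{u_P:P\in\mathcal P\}$.

Tests may be randomized. Let $\beta(T;\mathcal P,\Delta)$ be the largest type II error of a test $T$ over (1), taken to be zero if (1) is empty. The detection boundary is
$$\Delta_n^*(\mathcal P)=\inf\big\{\Delta:\ \mathbb E_{P_0}T+\beta(T;\mathcal P,\Delta)\le1/3\ \text{ for some test }T\big\}.$$
The symbols $C$, $c$, $\lesssim$ and $\asymp$ involve constants that do not depend on $n$ or $P$.

### 2.2 Power analysis through metric entropy

**Theorem 1.** *Let $\mathcal P$ be a convex model, $\ell\ge1$ and $\delta\ge\sqrt{\ell/n}$. If*
$$\Delta\ge100L\Big\{\delta^2+\delta\sqrt{H(\delta)/n}\Big\},$$
*then some test of $P=P_0$ against (1) has both error probabilities at most $5e^{-\ell}$.*

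The choice $\ell=n\delta^2\asymp H(\delta)$ recovers the tests of Le Cam and Birgé, which have exponentially small errors at the estimation rate. Theorem 1 says that convexity allows one to trade those small errors for a smaller separation. For example, at a fixed error level it gives
$$\Delta_n^*(\mathcal P)\lesssim\frac{1+\sqrt{H(n^{-1/2})}}{n}.$$
Thus the entropy at the parametric scale plays the role of the degrees of freedom of a $\chi^2$ test. The next result shows that nothing better can be deduced from the entropy at these scales.

**Theorem 2.** *Let $P_0$ be nonatomic, let $h:[n^{-1/2},\infty)\to[0,\infty]$ be any function, and put*
$$b_n(h)=\min\Big[1,\ \inf_{\delta\ge n^{-1/2}}\Big\{\delta^2+\delta\sqrt{h(\delta)/n}\Big\}\Big].$$
*Then*
$$\tfrac13\,b_n(h)\ \le\ \sup_{\mathcal P}\Delta_n^*(\mathcal P)\ \le\ 400L\,b_n(h),$$
*where the supremum is over convex models that contain $P_0$ and satisfy $H\le h$ on $[n^{-1/2},\infty)$.*

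This is a worst-case statement. Particular models, such as ellipsoids, can be easier. Since entropy governs estimation, the upper bound can also be stated without reference to it.

**Corollary 1.** *Let $\mathcal P$ be a convex model containing $P_0$. Suppose that there are estimators with $\sup_{P\in\mathcal P}\mathbb E_P\|\hat u_n-u_P\|^2\le C_0n^{-\tau}$ for all $n$, where $1/2<\tau<1$. Then*
$$\Delta_n^*(\mathcal P)\lesssim n^{-(3\tau-1)/(2\tau)}.$$

Theorem 4 below, with $p=1$ and $\theta=0$, shows that this exponent is sharp.

As an illustration, take any family of distributions satisfying (3) whose likelihood ratios have covering numbers $O(\delta^{-v})$, and let $\mathcal P$ consist of all their mixtures. Then $H(\delta)\lesssim\delta^{-2v/(v+2)}$ by Ball and Pajor (1990). Hence $\Delta_n^*\lesssim n^{-(v+4)/(2v+4)}$, whereas the plug-in bound is $n^{-(v+2)/(2v+2)}$. Other entropy estimates, such as those of Siegel and Xu (2024) for shallow networks, can be used in the same way.

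Theorem 1 also holds for two samples. If $P,Q\in\mathcal P$ are both unknown, it applies to testing $P=Q$ against $\|u_P-u_Q\|^2\ge\Delta$, with $L$ and $H(\delta)$ replaced by $4L$ and $2H(\delta/2)$.

## 3 Optimal tests based on moderated discrepancies

### 3.1 Moderated test statistic

The test in Theorem 1 is defined through a least favorable prior. We now construct explicit tests when the entropy is polynomial.

Let $(\mathcal B,\|\cdot\|_{\mathcal B})$ be a normed space of mean-zero elements of $L_2(P_0)$, with unit ball $B$. Assume that, for some $s>1/2$ and $p\in[1,2]$,
$$B\text{ has entropy at most }A_1\delta^{-1/s}\text{ at every scale }\delta>0, \tag{4}$$
$$\tfrac12\big(\|f+g\|_{\mathcal B}+\|f-g\|_{\mathcal B}\big)\le1+A_2\|g\|_{\mathcal B}^p\quad\text{whenever }\|f\|_{\mathcal B}=1. \tag{5}$$
For $p=1$, condition (5) is the triangle inequality. Any convex model containing $P_0$ with $H(\delta)\lesssim\delta^{-1/s}$ is therefore covered, by taking as norm the gauge of $\{u_P-u_Q:P,Q\in\mathcal P\}$. Subspaces of $L_q$ or $\ell_q$, with $1\le q<\infty$, satisfy (5) with $p=\min(q,2)$. An RKHS with eigenvalues $\lambda_k\asymp k^{-2s}$ satisfies both conditions with $p=2$.

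We use the interpolation classes of Balasubramanian, Li and Yuan, with $\mathcal B$ in place of the RKHS. Set $\mathcal F(0;M)=MB$. For $\theta>0$, let $\mathcal F(\theta;M)$ consist of those $u$ such that, for every $R>0$, some $g\in RB$ satisfies $\|u-g\|\le MR^{-1/\theta}$. Let $\mathcal P(\theta)$ be the set of $P$ satisfying (3) and $u_P\in\mathcal F(\theta;M)$.

Given $\varrho\in(0,1]$, let $V\subset\mathcal B$ be a finite-dimensional space such that $V\cap B$ is a $\varrho$-net of $B$ in $L_2(P_0)$. The moderated discrepancy of $y\in V$ is
$$\eta_\varrho(y)=\sup\big\{\langle f,y\rangle:\ f\in V,\ \|f\|^2+\varrho^2\|f\|_{\mathcal B}^2\le1\big\}.$$

In an RKHS, the empirical squared discrepancy is corrected for bias by deleting its diagonal terms. A general norm has no diagonal, and we use the following substitute. Let $(e_j)$ be an orthonormal basis of $V$, let $\Pi$ be the orthogonal projection on $V$, and put $W_i=\sum_je_j(X_i)e_j$. Then
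$$\mathbb E_PW_i=\Pi u_P,\qquad \mathbb E_P\langle v,W_i\rangle^2\le L\|v\|^2\quad(v\in V). \tag{6}$$
Let $\lambda=n/2$ and $\sigma^2=L/\lambda$. Let $Z$ be standard Gaussian in $V$, and let $N$ be an independent Poisson variable with mean $\lambda$. For $F:V\to\mathbb R$, put $G(y)=\mathbb EF(y+\sigma Z)$ and
$$U_F=\sum_{I\subset\{1,\dots,N\}}\lambda^{-|I|}\,\nabla^{|I|}G(0)[W_i:i\in I]. \tag{7}$$
This can be computed from the sample unless $N>n$, which has probability at most $e^{-n/6}$. With $D_\varrho=\mathbb E\eta_\varrho^2(Z)$, our statistic is
$$\hat\chi^2_\varrho=\big(U_{\eta_\varrho^2}-\sigma^2D_\varrho\big)\mathbf 1\{N\le n\}.$$

If $\mathcal B$ is a Hilbert space, the bracket equals $\lambda^{-2}\sum_{i\ne j}\tilde K_\varrho(X_i,X_j)$, where $\tilde K_\varrho$ reproduces the moderated norm on $V$. This is a Poissonized form of the moderated MMD statistic.

### 3.2 Operating characteristics of $\hat\chi^2_\varrho$ based tests

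Write
$$s_p=s+\frac14-\frac1{2p},\qquad\gamma=s+\frac12-\frac1p,\qquad r_n(\theta)=n^{-\frac{4s_p}{4s_p+\theta+1}}.$$

**Theorem 3.** *Assume (4) and (5). Let $\theta\ge0$ and $\varrho=(nr_n(\theta))^{-2s}$. Then, for all $P\in\mathcal P(\theta)$,*
$$\mathbb E_P\big[\hat\chi_\varrho^2-\chi^2(P,P_0)\big]^2\lesssim r_n^2(\theta)+\chi^2(P,P_0)/n.$$
*The test $T$ that rejects when $\hat\chi^2_\varrho>2\sigma^2\sqrt{D_\varrho/\alpha}$ has level at most $\alpha$. If $\Delta_n/r_n(\theta)\to\infty$, then $\beta(T;\mathcal P(\theta),\Delta_n)\to0$.*

For an RKHS, this is the rate of Balasubramanian, Li and Yuan. Here (3) takes the place of their assumption that the eigenfunctions are uniformly bounded.

### 3.3 Minimax optimality

No better rate holds under (4) and (5), for any $s$, $p$ and $\theta$. Let $P_0$ be uniform on $[0,1]$, let $\varphi_j(x)=\sqrt2\cos(\pi jx)$, and define
$$\Big\|\sum_{j\ge1}a_j\varphi_j\Big\|_{\mathcal B}=\Big(\sum_{j\ge1}|j^\gamma a_j|^p\Big)^{1/p}. \tag{8}$$
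This space is isometric to $\ell_p$, so (5) holds. The diagonal operator $(j^{-\gamma}):\ell_p\to\ell_2$ has entropy numbers of order $k^{-\gamma-1/p+1/2}=k^{-s}$ (Carl, 1981), so (4) holds as well.

**Theorem 4.** *Let $\mathcal B$ be given by (8).*

*(i) For every $\theta\ge0$, $\Delta_n^*(\mathcal P(\theta))\asymp r_n(\theta)$.*

*(ii) Fix $z>0$. There is $c>0$ such that the following holds for every $n$ and every positive semidefinite kernel $K$ that is degenerate under $P_0$ and has Hilbert–Schmidt norm $0<\|K\|<\infty$. The test $T_K$ that rejects when $\sum_{i\ne j}K(X_i,X_j)>zn\|K\|$ satisfies*
$$\beta\big(T_K;\mathcal P(0),cn^{-4\gamma/(4\gamma+1)}\big)\ge c.$$

The lower bound in (i) uses the sparse priors of Ingster (1993), and its Gaussian analogue is classical. Part (ii) explains why we leave Hilbert spaces, since $\gamma<s_p$ whenever $p<2$. For $p=1$, no standardized kernel statistic improves on $n^{-(4s-2)/(4s-1)}$, however it is tuned.

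## 4 Adaptation

The choice of $\varrho$ in Theorem 3 depends on $\theta$. Following Spokoiny (1996), we remove this dependence by aggregating over a grid.

Let $\varrho$ range over $\{2^{-j}:0\le j\le\log^2n\}$. Use throughout the space $V$ chosen for the smallest grid value, and set
$$\mathcal R=\Big\{x\in V:\ \eta_\varrho(x)>\sigma\big(\sqrt{D_\varrho}+3\sqrt{\log\log n}\big)\text{ for some }\varrho\text{ in the grid}\Big\}.$$
Let $\tilde T$ reject when $N\le n$ and $U_{\mathbf 1_{\mathcal R}}>1/2$. This test does not use $s$, $p$, $\theta$ or $M$. Put
$$\tilde r_n(\theta)=\big[(\log\log n)^{2\gamma}\,n^{-4s_p}\big]^{\frac1{4s_p+\theta+1}}.$$

**Theorem 5.** *Assume (4) and (5). Then $\mathbb E_{P_0}\tilde T\to0$, and there is a constant $C$ such that*
$$\sup_{\theta\ge0}\beta\big(\tilde T;\mathcal P(\theta),C\tilde r_n(\theta)\big)\to0.$$

The power of $\log\log n$ depends on the geometry of the norm, and it cannot be lowered.

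**Theorem 6.** *Let $\mathcal B$ be given by (8), and let $0\le\theta_1<\theta_2$. There is $c>0$ such that*
$$\inf_T\Big[\mathbb E_{P_0}T+\sup_{\theta\in[\theta_1,\theta_2]}\beta\big(T;\mathcal P(\theta),c\tilde r_n(\theta)\big)\Big]\to1.$$

## 5 Computation

The sum (7) is expensive to evaluate. Under a uniform entropy condition, a much simpler test attains the rate $n^{-(4s-1)/(4s)}$. It fits a function on one half of the data and evaluates it on the other, as in Kübler et al. (2022) and Kim and Ramdas (2024).

In this section the sample has size $2n$, and the elements of $\mathcal B$ are functions defined everywhere. Choose $V$ for $\varrho=n^{-1/2}$, and let $\hat f$ be a measurable maximizer over $V$ of the concave function
$$\frac2n\sum_{i=1}^nf(X_i)-\|f\|^2-\frac1n\|f\|_{\mathcal B}^2. \tag{9}$$
Let $T_{\rm split}$ reject when $n^{-1}\sum_{i=n+1}^{2n}\hat f(X_i)>\|\hat f\|/\sqrt{n\alpha}$.

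**Theorem 7.** *Suppose that the functions in $B$ are bounded by one, and that (4) holds in $L_2(Q)$ for every probability measure $Q$, with the same $A_1$ and $s>1/2$. Then $T_{\rm split}$ has level at most $\alpha$. If $n^{(4s-1)/(4s)}\Delta_n\to\infty$, then $\beta(T_{\rm split};\mathcal P(0),\Delta_n)\to0$.*

The penalty $1/n$ in (9) is the same for every $s$, so no tuning is needed. It is much smaller than the penalty $n^{-2s/(2s+1)}$ that one would use to estimate $u_P$.

## 6 Proofs

**Proof of Theorem 1.** The idea is to average $k$ independent draws from an undetectable prior. The average is hard to estimate, and by convexity it lies in the model. This forces the entropy to be large.

We need two lemmas. In the first, the sample is extended to an infinite sequence so that (7) is always defined.

**Lemma 1.** *Let $W_1,W_2,\dots$ be i.i.d. in $V$, with mean $y$ and $\mathbb E\langle v,W_1\rangle^2\le L\|v\|^2$ for all $v$. If $F$ is measurable and grows at most exponentially, then*
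$$\mathbb EU_F=\mathbb EF(y+\sigma Z),\qquad \mathbb EU_F^2\le\mathbb EF^2(y+\sigma Z).$$

For a Borel set $\mathcal R\subset V$, let $T_{\mathcal R}$ reject when $N\le n$ and $U_{\mathbf 1_{\mathcal R}}>1/2$. Since $1-U_F=U_{1-F}$, Lemma 1 and Markov's inequality give, with $y=\Pi u_P$,
$$\mathbb E_PT_{\mathcal R}\le4\,\mathbb P(y+\sigma Z\in\mathcal R),\qquad \mathbb E_P(1-T_{\mathcal R})\le4\,\mathbb P(y+\sigma Z\notin\mathcal R)+e^{-n/6}. \tag{10}$$

**Lemma 2** (Zheng and Wang, 2027, Theorem 2). *For every nonempty compact $\Theta\subset V$ there is $a\in(0,1]$ with two properties. First, some nonrandomized test of $N(0,\sigma^2I)$ against $\{N(y,\sigma^2I):y\in\Theta\}$ has both errors at most $a$. Second, there is a prior $\pi$ on $\Theta$ such that*
$$\mathbb E\exp\{\langle\xi,\xi'\rangle/(4\sigma^2)\}\le a^{-2}$$
*for independent $\xi,\xi'\sim\pi$.*

*Reduction to a Gaussian problem.* We may assume that $H(\delta)<\infty$ and that (1) is nonempty. Since $\chi^2(P,P_0)\le L$ and $\Delta\ge100L\ell/n$, this implies $\ell\le n/6$.

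Take a minimal $\delta$-cover of $\{u_P:P\in\mathcal P\}$. Its centers $c_j$ may be chosen with mean zero. Let $V$ be their span, and define $\Pi$, $W_i$ and $\sigma$ as in Section 3.1. The closure $\Gamma$ of $\{\Pi u_P:P\in\mathcal P\}$ is compact and convex, and it is covered by the same balls.

Since $\|u_P-\Pi u_P\|\le\delta$, every alternative has $\Pi u_P$ in
$$\Theta=\{y\in\Gamma:\|y\|^2\ge\Delta-\delta^2\}.$$
Apply Lemma 2 to $\Theta$. If $a\le e^{-\ell}$, the theorem follows from (10). Suppose instead that $a>e^{-\ell}$. We shall derive a contradiction.

*A single draw has a small posterior mean.* For a bounded random vector $\xi$, let
$$\mathrm{mmse}_\xi(t)=\mathbb E\big\|\xi-\mathbb E(\xi\mid\sqrt t\,\xi+Z)\big\|^2.$$
This function is nonincreasing. By Guo et al. (2005), the mutual information satisfies
$$I(\xi;\sqrt t\,\xi+Z)=\frac12\int_0^t\mathrm{mmse}_\xi(x)\,dx. \tag{11}$$
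Now let $\xi\sim\pi$, and define the nondecreasing function
$$q(x)=\mathbb E\big\|\mathbb E(\xi\mid\sqrt x\,\xi+Z)\big\|^2=\mathbb E\|\xi\|^2-\mathrm{mmse}_\xi(x).$$

Set $t=1/(8\sigma^2)=n/(16L)$. The likelihood ratio of $\sqrt{2t}\,\xi+Z$ with respect to $Z$ has second moment $\mathbb Ee^{2t\langle\xi,\xi'\rangle}\le e^{2\ell}$. By Jensen's inequality, the corresponding Kullback–Leibler divergence is at most $2\ell$. This divergence equals
$$t\,\mathbb E\|\xi\|^2-I(\xi;\sqrt{2t}\,\xi+Z)=\frac12\int_0^{2t}q(x)\,dx\ \ge\ \frac t2\,q(t).$$
Therefore
$$q(t)\le4\ell/t\le64L\delta^2. \tag{12}$$

*A sum of draws is hard to estimate.* Let $\xi_1,\dots,\xi_k$ be i.i.d. from $\pi$, and put $S=\xi_1+\dots+\xi_k$ and $Y=\sqrt t\,S+Z$. For $i\ne j$ we have $\mathbb E\langle\xi_i,\xi_j\rangle=\|\mathbb E\xi_1\|^2\ge0$. Hence $\mathbb E\|S\|^2\ge k(\Delta-\delta^2)$.

By exchangeability, $\mathbb E(S\mid Y)=k\,\mathbb E(\xi_1\mid Y)$. Jensen's inequality and independence give
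$$\mathbb E\|\mathbb E(\xi_1\mid Y)\|^2\le\mathbb E\|\mathbb E(\xi_1\mid Y,\xi_2,\dots,\xi_k)\|^2=q(t).$$
It follows from (11) and monotonicity that
$$I(S;Y)\ge\frac t2\,\mathrm{mmse}_S(t)\ge\frac t2\big\{k(\Delta-\delta^2)-k^2q(t)\big\}. \tag{13}$$

*Convexity limits the information.* Since $S/k\in\Gamma$, there is a first index $J$ with $\|S/k-c_J\|\le\delta$. As in Yang and Barron (1999), compare the law of $Y$ given $S$ with $N(\sqrt t\,kc_J,I)$. This gives
$$I(S;Y)=I(J;Y)+I(S;Y\mid J)\le H(\delta)+\frac t2k^2\delta^2. \tag{14}$$

Combining (12), (13) and (14), we find that for every integer $k\ge1$,
$$\Delta-\delta^2\le65L\delta^2k+\frac{32L\,H(\delta)}{nk}.$$
The choice $k=\lfloor\delta^{-1}\sqrt{H(\delta)/n}\rfloor+1$ yields $\Delta\le66L\delta^2+97L\delta\sqrt{H(\delta)/n}$. This contradicts the assumption on $\Delta$.

For two samples, apply the same argument to the convex set $\{u_P-u_Q:P,Q\in\mathcal P\}$, whose entropy is at most $2H(\delta/2)$. In Lemma 1, use the differences $W_i-W_i'$ of the feature vectors. They have mean $\Pi(u_P-u_Q)$ and satisfy the second moment bound with $4L$. ∎

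**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $\ell=4$ at scale $2\delta$. Note that $10e^{-4}<1/3$, that $H(2\delta)\le h(\delta)$, and that $\Delta_n^*\le L$ always.

For the lower bound, let $\epsilon^2=b_n(h)/3$ and $m=\lceil e^{n\epsilon^2}\rceil$. Since $P_0$ is nonatomic, there are functions $\psi_1,\dots,\psi_m$ that are independent uniform signs under $P_0$. Define $dP_j=(1+\epsilon\psi_j)\,dP_0$, and let $\mathcal P$ be the convex hull of $P_0,P_1,\dots,P_m$.

The mixture $m^{-1}\sum_{j\ge1}P_j^n$ has $\chi^2$ divergence $\{(1+\epsilon^2)^n-1\}/m\le1$ from $P_0^n$. Its total variation distance from $P_0^n$ is thus at most $1/2$, and so $\Delta_n^*(\mathcal P)\ge\epsilon^2$.

It remains to check the entropy. If $\delta\ge\epsilon$, then $H(\delta)=0$. Suppose that $n^{-1/2}\le\delta<\epsilon$. Then $n\epsilon^2>1$, so $\log(m+1)\le2n\epsilon^2$.

We use Maurey's argument (Pisier, 1981). Given a point of the hull, sample $k$ vertices independently according to its weights. Their average has mean squared distance at most $\epsilon^2/k$ from the point. Hence
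$$H(\delta)\le\lceil\epsilon^2/\delta^2\rceil\log(m+1)\le4n\epsilon^4/\delta^2.$$
It follows that
$$\delta\sqrt{H(\delta)/n}\le2\epsilon^2\le b_n(h)-\delta^2\le\delta\sqrt{h(\delta)/n},$$
as required. ∎

**Proof of Corollary 1.** Let $\delta<\sqrt L$, and consider $m$ functions $u_P$ that lie in a ball of radius $2\delta$ and are more than $\delta$ apart. The distributions $(P+P_0)/2$ belong to $\mathcal P$. Their likelihood ratios are at least $1/2$ and are more than $\delta/2$ apart. Their pairwise Kullback–Leibler divergences are at most $8\delta^2$.

With $n=\lceil(32C_0/\delta^2)^{1/\tau}\rceil$ observations, the estimator identifies each of these distributions with probability at least $1/2$. Fano's inequality gives $\log m\le16n\delta^2+2\log2$. Hence
$$H(\delta)\le H(2\delta)+C\delta^{2-2/\tau}.$$
Since $H(\delta)=0$ for $\delta\ge\sqrt L$, summing over dyadic scales gives $H(\delta)\lesssim\delta^{2-2/\tau}$. Now apply Theorem 1 with $\ell=4$ and $\delta=2n^{-1/2}$. ∎

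**Proof of Theorem 3.** Write $u=u_P$ and
$$\Psi(u)=\mathbb E\eta_\varrho^2(\Pi u+\sigma Z)-\sigma^2D_\varrho.$$
The geometry of the norm enters through the following bound.

**Lemma 3.** *Under (5), there is $C=C(A_2)$ such that, for all $g\in\mathcal B$,*
$$0\le\|u\|^2-\Psi(u)\le C\Big\{\|u-g\|^2+(\varrho\|g\|_{\mathcal B})^2+(\sigma^2D_\varrho)^{1-p/2}(\varrho\|g\|_{\mathcal B})^p\Big\}.$$

*Bias.* For later use we carry a parameter $\ell$, equal to $1$ here and to $\log\log n$ in Theorems 5 and 6. Put
$$r=(\ell^{2\gamma}n^{-4s_p})^{\frac1{4s_p+\theta+1}},\qquad m=nr,\qquad\text{so that}\quad r^{1+\theta}m^{4s_p}=\ell^{2\gamma}. \tag{15}$$
We have $\ell\le m\le n$ for all $\theta\ge0$, provided that $\ell=1$ or $n$ is large. Suppose that $\varrho\,(m^2/\ell)^{s}\in[1/2,1]$.

The function $\eta_\varrho$ is 1-Lipschitz, so $\operatorname{Var}\eta_\varrho(Z)\le1$. The supremum defining it runs over a subset of $\varrho^{-1}B$ of radius at most one. Dudley's entropy bound and (4) therefore give
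$$\mathbb E\eta_\varrho(Z)\lesssim\int_0^1(\varrho x)^{-1/(2s)}\,dx\lesssim\varrho^{-1/(2s)}.$$
Consequently
$$D_\varrho\lesssim m^2/\ell,\qquad \sigma^2D_\varrho\lesssim rm/\ell. \tag{16}$$

If $\theta>0$, choose $g$ from the definition of $\mathcal F(\theta;M)$ with $R=r^{-\theta/2}$. If $\theta=0$, take $g=u$. In both cases $\|u-g\|^2\le M^2r$, and (15) gives
$$(\varrho\|g\|_{\mathcal B})^2\lesssim m^{-4s}\ell^{2s}r^{-\theta}=r\,(m/\ell)^{1-2/p}\le r.$$
In the last term of Lemma 3, the powers of $m/\ell$ cancel. Thus
$$0\le\|u\|^2-\Psi(u)\le Cr, \tag{17}$$
with $C$ independent of $\theta$.

*Variance.* By (6) and Lemma 1, $U_{\eta_\varrho^2}-\sigma^2D_\varrho$ has mean $\Psi(u)$. Since $\|\nabla\eta_\varrho^2\|\le2\eta_\varrho$, Lemma 1 and the Gaussian Poincaré inequality give
$$\operatorname{Var}U_{\eta_\varrho^2}\le4\sigma^2\,\mathbb E\eta_\varrho^2(\Pi u+\sigma Z)\le4\sigma^4D_\varrho+4\sigma^2\|u\|^2. \tag{18}$$
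By (16), the right side is $O(r^2+\|u\|^2/n)$. The event $N>n$ adds at most $L^2e^{-n/6}$ to the mean squared error. This proves the first claim.

The level follows from (18) with $u=0$ and Chebyshev's inequality. The rejection threshold is $O(r)$, so the first claim implies consistency. ∎

**Proof of Theorem 4.** *Part (i).* The upper bound follows from Theorem 3. For the lower bound, keep the notation (15), and put $J=\lceil m^2/\ell\rceil$ and $w=\ell/m$. Let $\zeta_j$ be independent, equal to each of $\pm1$ with probability $w/2$ and to zero otherwise. For a small constant $\kappa\le1$, define
$$u=\kappa n^{-1/2}\sum_{J<j\le2J}\zeta_j\varphi_j.$$

Let $\mathcal E$ be the event that $\|u\|_\infty\le1$ and that between $m/2$ and $2m$ of the $\zeta_j$ are nonzero. The second condition has probability tending to one, by Chebyshev's inequality. Given a support of that size, Hoeffding's inequality gives
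$$\mathbb P(|u(x)|>1/2)\le2e^{-1/(32r)}\quad\text{for each }x.$$
The Lipschitz constant of $u$ is polynomial in $n$, and $r$ decays polynomially. A union bound over a grid therefore shows that $\mathbb P(\mathcal E)\to1$, uniformly for bounded $\theta$.

On $\mathcal E$ we have $\kappa^2r/2\le\|u\|^2\le2\kappa^2r$. Since $4\gamma+2/p-1=4s_p$, we also have
$$\|u\|_{\mathcal B}^2\le\kappa^2n^{-1}(2J)^{2\gamma}(2m)^{2/p}\le C\kappa^2r\,m^{4s_p}\ell^{-2\gamma}=C\kappa^2r^{-\theta}.$$
Take $\kappa$ small. If $\theta=0$, this gives $\|u\|_{\mathcal B}\le M$. If $\theta>0$, it gives $\|u\|_{\mathcal B}\|u\|^\theta\le M^\theta$. In the latter case, approximating $u$ by itself when $R\ge\|u\|_{\mathcal B}$, and by zero otherwise, shows that $u\in\mathcal F(\theta;M)$. So, conditionally on $\mathcal E$, we obtain a prior on $\mathcal P(\theta)$ with separation $\kappa^2r/2$.

Let $u'$ be an independent copy of $u$. When both are admissible, $0\le(1+\langle u,u'\rangle)^n\le e^{n\langle u,u'\rangle}$. The likelihood ratio of the conditioned mixture therefore has second moment at most
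$$\frac{\mathbb Ee^{n\langle u,u'\rangle}}{\mathbb P(\mathcal E)^2}=\frac{\{1+w^2(\cosh\kappa^2-1)\}^J}{\mathbb P(\mathcal E)^2}\le(1+o(1))\,e^{2\kappa^4\ell}. \tag{19}$$
For $\ell=1$ and small $\kappa$, this is eventually below $2$. The two errors of any test then sum to at least $1/2$.

*Part (ii).* Identify $K$ with its integral operator, and let $J=\lceil n^{2/(4\gamma+1)}\rceil$. By Bessel's inequality, some $j\le J$ satisfies $\langle\varphi_j,K\varphi_j\rangle\le\|K\|/\sqrt J$. For small $\kappa$, the function $u=\kappa J^{-\gamma}\varphi_j$ defines a member $P$ of $\mathcal P(0)$ with $dP/dP_0\le2$ and $\|u\|^2\asymp n^{-4\gamma/(4\gamma+1)}$.

Under $P$, the statistic $\sum_{i\ne j}K(X_i,X_j)/(n\|K\|)$ has mean at most $n\langle u,Ku\rangle/\|K\|\le\kappa^2$. By Hoeffding's variance formula, its variance is at most
$$8+\frac{8n\|Ku\|^2}{\|K\|^2}\le8+\frac{8n\langle u,Ku\rangle}{\|K\|}\le16.$$
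If $\kappa^2\le z/2$, Cantelli's inequality bounds the power by $16/(16+z^2/4)<1$. ∎

**Proof of Theorem 5.** By (10), it suffices to bound the Gaussian error probabilities of $\mathcal R$. Let $\ell=\log\log n$.

*Type I error.* Since $\mathbb E\eta_\varrho(Z)\le\sqrt{D_\varrho}$, Gaussian concentration gives
$$\mathbb P(\sigma Z\in\mathcal R)\le(1+\log^2n)\,e^{-9\ell/2}\to0.$$

*Type II error.* For large $n$ and every $\theta\ge0$, the grid contains a value $\varrho$ for which (16) and (17) hold with $r=\tilde r_n(\theta)$. Let $\eta=\eta_\varrho(\Pi u+\sigma Z)$. Since $\operatorname{Var}\eta\le\sigma^2$,
$$(\mathbb E\eta)^2\ge\sigma^2D_\varrho+\|u\|^2-Cr-\sigma^2.$$
By (16), $\sigma^2(\sqrt{D_\varrho\ell}+\ell)\lesssim r$. If $\|u\|^2$ exceeds a sufficiently large multiple of $r$, it follows that $\mathbb E\eta\ge\sigma(\sqrt{D_\varrho}+4\sqrt\ell)$. Concentration then gives $\mathbb P(\Pi u+\sigma Z\notin\mathcal R)\le e^{-\ell/2}\to0$. ∎

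**Proof of Theorem 6.** Use the priors from the proof of Theorem 4(i), with $\ell=\log\log n$. The quantity $m^2/\ell$ is continuous in $\theta$, and the ratio of its values at $\theta_2$ and $\theta_1$ grows polynomially in $n$. We can therefore choose $\nu\asymp\log n$ values of $\theta$ whose frequency blocks $(J,2J]$ are disjoint. Mix the corresponding priors with equal weights.

Functions from different blocks are orthogonal, so each cross term in the second moment equals one. By (19), the $\chi^2$ divergence of the mixture from $P_0^n$ is at most $(1+o(1))(\log n)^{2\kappa^4}/\nu$. This tends to zero when $2\kappa^4<1$. ∎

**Proof of Theorem 7.** The level follows from Chebyshev's inequality, conditionally on $\hat f$.

For the power, let $u=u_P\in MB$, and let $P_n$ be the empirical measure of the first half of the sample. Define
$$\mathcal G=\{f\in B\cap V:\|f\|\le n^{-1/2}\},\qquad\omega=\sup_{f\in\mathcal G}|(P_n-P)f|.$$

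**Lemma 4.** *Under the assumptions of Theorem 7, $\mathbb E_P\,\omega\lesssim n^{-(4s-1)/(4s)}$, uniformly over $P$ satisfying (3).*

Put $\hat\eta^2=\|\hat f\|^2+\|\hat f\|_{\mathcal B}^2/n$. By homogeneity,
$$\hat\eta=\sup\big\{P_nf:f\in V,\ \|f\|^2+\|f\|_{\mathcal B}^2/n\le1\big\}\le\|u\|+\sqrt n\,\omega.$$
Choose $g\in V\cap MB$ with $\|u-g\|\le M/\sqrt n$. Compare the values of (9) at $\hat f$ and $\hat f+\epsilon g$, and let $\epsilon\downarrow0$. This gives
$$\langle\hat f,g\rangle\ge P_ng-M\|\hat f\|_{\mathcal B}/n.$$
Therefore $P\hat f=\langle\hat f,u\rangle\ge P_ng-2M\hat\eta/\sqrt n$.

By Chebyshev's inequality, $P_ng=\|u\|^2+O_P(\|u\|/\sqrt n+1/n)$. Both the threshold and the conditional standard deviation of the test statistic are $O(\hat\eta/\sqrt n)$. The statistic thus exceeds its threshold by at least
$$\|u\|^2-O_P\big(\|u\|/\sqrt n+1/n+\omega\big),$$
uniformly in $P$. Lemma 4 completes the proof. ∎

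## Appendix

**Proof of Lemma 1.** The argument uses the Fock space structure shared by Poisson and Gaussian functionals; see Last and Penrose (2011).

For $F_v(x)=\exp(\langle v,x\rangle-\sigma^2\|v\|^2/2)$, we have
$$G(y)=e^{\langle v,y\rangle},\qquad U_{F_v}=\prod_{i\le N}\big(1+\langle v,W_i\rangle/\lambda\big).$$
Let $\Sigma=\mathbb E(W_1\otimes W_1)/\lambda$, so that $0\preceq\Sigma\preceq\sigma^2I$. The Poisson generating function gives $\mathbb EU_{F_v}=G(y)$ and
$$\mathbb EU_{F_v}U_{F_w}=e^{\langle v+w,y\rangle+\langle v,\Sigma w\rangle}.$$
On the Gaussian side,
$$\mathbb E(F_vF_w)(y+\sigma Z)=e^{\langle v+w,y\rangle+\sigma^2\langle v,w\rangle}.$$
The second expression minus the first is
$$e^{\langle v+w,y\rangle}\,e^{\langle v,\Sigma w\rangle}\big(e^{\langle v,(\sigma^2I-\Sigma)w\rangle}-1\big).$$
This is a product of positive semidefinite kernels in $(v,w)$, hence positive semidefinite. The lemma therefore holds on the linear span of the $F_v$.

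That span is dense in $L_2(N(y,\sigma^2I))$. Given $F$, take $F_m\to F$ from the span. By the inequality just proved, $U_{F_m}$ is Cauchy in $L_2$.

Each partial derivative of $G$ at zero is the integral of $F$ times a polynomial against $N(0,\sigma^2I)$. By Cauchy–Schwarz, it is a continuous functional of $F\in L_2(N(y,\sigma^2I))$. Since (7) is a finite sum, $U_{F_m}\to U_F$ almost surely, and hence in $L_2$. Both claims pass to the limit. ∎

**Proof of Lemma 2.** For completeness we recall the argument of Zheng and Wang. Rescale so that $\sigma=1$, and write $\mathbb E_y$ for expectation under $N(y,I)$.

Let $\Lambda(x)=\int e^{\langle y,x\rangle-\|y\|^2/2}\,d\pi(y)$, and choose $\pi$ to maximize $a=\mathbb E_0\sqrt\Lambda$. A maximizer exists by weak compactness. Differentiating towards a point mass gives $\mathbb E_y\Lambda^{-1/2}\le a$ for all $y\in\Theta$. Equality holds $\pi$-almost everywhere, because the $\pi$-average of the left side is $a$. By Markov's inequality, the test $\{\Lambda\ge1\}$ has both errors at most $a$.

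Let $X\sim N(y,I)$ and $X'=X/2+\sqrt3\,Z/2$, with $Z$ independent of $X$. At correlation $1/2$, the reverse hypercontractive inequality of Borell (1982) states that
$$\mathbb Ef^2(X)g^2(X')\ge(\mathbb Ef(X))^2(\mathbb Eg(X'))^2\quad\text{for }f,g\ge0.$$
Take $f=\Lambda^{-1/2}$ and integrate over $y\sim\pi$. The mixture density of $X$ cancels $f^2$, so
$$\mathbb E_0g^2\ge a^2\Big(\int\mathbb E_{y/2}\,g\;d\pi(y)\Big)^2.$$
Finally, let $g$ be the likelihood ratio of $\int N(y/2,I)\,d\pi(y)$ with respect to $N(0,I)$. Then the integral equals $\mathbb E_0g^2=\mathbb Ee^{\langle\xi,\xi'\rangle/4}$, which is therefore at most $a^{-2}$. ∎

**Proof of Lemma 3.** By homogeneity,
$$\eta_\varrho^2(x)=\max_{f\in V}\big\{2\langle f,x\rangle-\|f\|^2-\varrho^2\|f\|_{\mathcal B}^2\big\}, \tag{20}$$
and the maximizer satisfies $\varrho\|f\|_{\mathcal B}\le\eta_\varrho(x)$.

The function
$$\|x\|^2-\eta_\varrho^2(x)=\min_{f\in V}\big\{\|x-f\|^2+\varrho^2\|f\|_{\mathcal B}^2\big\}$$
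is convex and even. Its expectation at $y+\sigma Z$ is thus smallest at $y=0$. This gives $\Psi(u)\le\|\Pi u\|^2\le\|u\|^2$.

For the other inequality, we first note that
$$\tfrac12\big(\|f+g\|_{\mathcal B}^2+\|f-g\|_{\mathcal B}^2\big)\le\|f\|_{\mathcal B}^2+C\big(\|f\|_{\mathcal B}^{2-p}\|g\|_{\mathcal B}^p+\|g\|_{\mathcal B}^2\big). \tag{21}$$
If $\|g\|_{\mathcal B}\ge\|f\|_{\mathcal B}$, the left side is at most $4\|g\|_{\mathcal B}^2$. Otherwise, rescale so that $\|f\|_{\mathcal B}=1$. The left side is the squared half-sum of the two norms plus their squared half-difference. By (5) and the triangle inequality, it is at most $(1+A_2\|g\|_{\mathcal B}^p)^2+\|g\|_{\mathcal B}^2$. This proves (21).

Suppose first that $g\in V$. Let $y=\Pi u$, and let $f_0$ be the maximizer in (20) at $x=\sigma Z$. Use $f_0\pm g$ as candidates at $x=\sigma Z\pm y$, and average the two bounds. The cross terms cancel, and (21) gives
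$$\begin{aligned}\tfrac12\big\{\eta_\varrho^2(\sigma Z+y)+\eta_\varrho^2(\sigma Z-y)\big\}\ge{}&\eta_\varrho^2(\sigma Z)+2\langle g,u\rangle-\|g\|^2\\&-C\big\{\eta_\varrho(\sigma Z)^{2-p}(\varrho\|g\|_{\mathcal B})^p+(\varrho\|g\|_{\mathcal B})^2\big\}.\end{aligned}$$
By symmetry, the two terms on the left have the same expectation. Also $2\langle g,u\rangle-\|g\|^2=\|u\|^2-\|u-g\|^2$. Taking expectations and applying Jensen's inequality proves the claim for $g\in V$.

For general $g\in\mathcal B$, the net property provides $g'\in V$ with $\|g'\|_{\mathcal B}\le\|g\|_{\mathcal B}$ and $\|g-g'\|\le\varrho\|g\|_{\mathcal B}$. Apply the bound to $g'$. ∎

**Proof of Lemma 4.** Every $f\in\mathcal G$ satisfies $Pf^2\le L/n$. Let $b=n^{-1/(4s)}$, so that the claimed bound is $C/(nb)$. Let $f^b$ denote $f$ clipped to $[-b,b]$.

*The clipped part.* With independent uniform signs $\epsilon_i$, let
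$$\mathfrak R=\mathbb E\sup_{f\in\mathcal G}\Big|\frac1n\sum_{i\le n}\epsilon_if^b(X_i)\Big|.$$
Symmetrization and contraction give $\mathbb E\sup_{\mathcal G}P_n(f^b)^2\le L/n+8b\mathfrak R$. Clipping does not increase entropy. Dudley's bound, applied conditionally on the sample, and Jensen's inequality therefore give
$$\mathfrak R\le Cn^{-1/2}\big(L/n+8b\mathfrak R\big)^{1/2-1/(4s)}.$$
For $x=nb\mathfrak R$, this reads $x\le C(L+8x)^{1/2-1/(4s)}$, so $x$ is bounded. Hence $\mathbb E\sup_{\mathcal G}|(P_n-P)f^b|\le2\mathfrak R\lesssim1/(nb)$.

*The remainder.* We have $P|f-f^b|\le L/(nb)$, and
$$|f-f^b|\le\sum_tt\,\mathbf 1\{|f|>t\}, \tag{22}$$
where $t$ runs over the values $2^jb<1$ with $j\ge0$. We count large values using covers in the maximum norm, as in Srebro et al. (2010).

Suppose that $B$ shatters $d$ points with margin $\epsilon$. By the Varshamov–Gilbert bound, it contains $e^{cd}$ functions that are $c\epsilon$-separated in $L_2$ of the uniform law on those points. The uniform entropy assumption gives $d\lesssim\epsilon^{-1/s}$ for $\epsilon\le1$.

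Alon et al. (1997) show that, on any $2n$ points, a class bounded by one has a maximum-norm cover of radius $\epsilon$ and log-size at most $C(1+d)\log^2(2n/\epsilon)$. Here $d$ is its shattering dimension at margin $c\epsilon$. Thus $B$ has such a cover of radius $t/4$ and size $N_t$, with $\log N_t\lesssim t^{-1/s}\log^2n$.

Take an independent sample $X_1',\dots,X_n'$, and a cover on the pooled points. If $g$ is within $t/4$ of $f$ on these points, then
$$\mathbf 1\{|f|>t\}\le a_g\le\mathbf 1\{|f|>t/2\},\qquad\text{where }a_g=\mathbf 1\{|g|>3t/4\}.$$
Since $nP(|f|>t/2)\le4L/t^2$, Jensen's inequality gives
$$\mathbb E\sup_{\mathcal G}\,nP_n(|f|>t)\le\frac{8L}{t^2}+\mathbb E\max_g\sum_{i\le n}\big\{a_g(X_i)-2a_g(X_i')\big\}.$$

Swap each pair $(X_i,X_i')$ independently with probability $1/2$. Because $(e^{1/3}+e^{-2/3})/2\le1$, each summand has exponential moment at most one at $1/3$. The expected maximum is therefore at most $3\log N_t$.

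Summing in (22), we obtain
$$\mathbb E\sup_{\mathcal G}P_n|f-f^b|\lesssim\frac1n\Big\{\frac1b+\max(1,b^{1-1/s})\log^3n\Big\}\lesssim\frac1{nb},$$
where the last step uses $s>1/2$. ∎
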